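# The worst-case number of transitivity constraints needed in the linear ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard 0-1 formulation of the linear ordering problem on $n$ vertices has $2\binom n3$ transitivity constraints. Sukegawa and Mizuno identified a redundant class, which contains at most about one eighth of them. We prove that $\binom n3$ constraints, selected by a simple test on the weights, always preserve the optimal value. If no three vertices are pairwise tied, $\binom n3$ constraints also preserve the set of optimal solutions. Both statements hold for the linear programming relaxation as well. For the integer program, we prove that this number is asymptotically best possible: there are instances without ties in which every subfamily of the transitivity constraints that preserves the optimal value has $(1-o(1))\binom n3$ members or more.

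**Keywords:** Linear ordering problem; Integer linear programming formulation; Transitivity constraints; Redundant constraints; Lower bounds

## 1 Introduction

Let $V$ be a set of $n\ge 3$ vertices, and let $A$ be the set of ordered pairs of distinct vertices, called arcs. A *tournament* on $V$ is a set $T\subseteq A$ containing exactly one of $(u,v)$ and $(v,u)$ for every two vertices $u,v$. A *triangle* $\tau=(u,v,r)$ is the directed cycle with arcs $(u,v),(v,r),(r,u)$, so every three vertices carry two opposite triangles. The tournaments containing no triangle are exactly the *linear orderings* of $V$.

Given weights $w:A\to\mathbb R$, the *linear ordering problem* asks for a linear ordering of maximum total weight. This NP-hard problem arises in rank aggregation and in input-output analysis (see [5] for a survey). Exact methods, such as that of [8], commonly start from the formulation

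$$
\begin{aligned}
(P):\quad \text{maximize}\quad & w\cdot x=\sum_{(u,v)\in A}w_{uv}x_{uv}\\
\text{subject to}\quad & x_{uv}+x_{vu}=1 && ((u,v)\in A),\\
& x_{uv}+x_{vr}+x_{ru}\le 2 && ((u,v,r)\text{ a triangle}),\\
& x_{uv}\in\{0,1\} && ((u,v)\in A).
\end{aligned}
$$

Its $2\binom n3$ inequalities are the *transitivity constraints*.

Sukegawa and Mizuno [16] proved that the constraint of a triangle can be dropped when each of its three arcs is lighter than the reverse arc. At most $(n^3-n)/24$ triangles have this property [10], and in some instances none does. Their theorem therefore keeps at least $7/8-o(1)$ of the constraints. They dropped further classes under restrictive assumptions, and asked for a weaker assumption for one of these classes.

Other reductions for $(P)$ fix variables [3, 14], or require weights of a special form [2, 12]. Redundant transitivity constraints have also been studied for the clique partitioning problem [13, 15]. For that problem, Sukegawa [15] suggested, on experimental grounds, keeping only the constraints whose normal vector has a nonnegative inner product with the objective.

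In this paper, we determine asymptotically how many transitivity constraints an instance without ties can require: one half of them. The upper bound comes from a weighted inner-product test that contains the unconditional theorem of [16] as a special case. The matching worst-case lower bound applies to every way of selecting constraints, even one that uses all the weights and unlimited computation. We also give weaker assumptions of the kind requested in [16].

## 2 Redundant transitivity constraints

The *margin* of an arc is $c_{uv}=w_{uv}-w_{vu}$. Two vertices $u,v$ are *tied* if $c_{uv}=0$. For a family $F$ of triangles, let $(P_F)$ be the problem obtained from $(P)$ by keeping only the transitivity constraints of the members of $F$. Let $(LP)$ and $(LP_F)$ be the relaxations of $(P)$ and $(P_F)$ with $0\le x_{uv}\le 1$.

Fix any positive multipliers $\lambda_v$ $(v\in V)$. For a triangle $\tau=(u,v,r)$, put

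$$
\gamma(\tau)=\lambda_r c_{uv}+\lambda_u c_{vr}+\lambda_v c_{ru}.
$$

With all multipliers equal to 1, this is the sum of the margins around $\tau$.

**Theorem 1.** *Let $F$ be a family of triangles.*

*(a) If $F$ contains every $\tau$ with $\gamma(\tau)\ge0$, then $(P_F)$ and $(P)$ have the same optimal solutions, and so do $(LP_F)$ and $(LP)$.*

*(b) If $F$ contains every $\tau$ with $\gamma(\tau)>0$, then $(P_F)$ and $(P)$ have the same optimal value, and so do $(LP_F)$ and $(LP)$. Moreover, $O(n^4)$ arithmetic operations turn any feasible solution of either reduced problem into a feasible solution of the corresponding full problem without decreasing its value.*

A triangle with three negative margins has $\gamma<0$, so (a) contains Theorem 1 of [16].

Opposite triangles have opposite values of $\gamma$. Hence at most $\binom n3$ triangles are required in (b). If $\lambda$ avoids finitely many hyperplanes, then $\gamma(\tau)=0$ only when all three margins of $\tau$ vanish. Thus, if no three vertices are pairwise tied, exactly $\binom n3$ triangles are required in (a). Some condition on ties is needed here, because for $w=0$ dropping any constraint creates a new optimal solution.

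Our main result shows that no selection does substantially better on all instances.

**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large $n$, there is an instance on $n$ vertices, with integer weights and no ties, that has the following property. Every family $F$ for which $(P_F)$ and $(P)$ have the same optimal value satisfies*

$$
|F|\ge(1-\varepsilon)\binom n3 .
$$

**Corollary 1.** *Let $\kappa(n)$ be the least number such that every instance on $n$ vertices without ties has a family of at most $\kappa(n)$ transitivity constraints preserving the optimal solution set of $(P)$. Then*

$$
(1-o(1))\binom n3\le\kappa(n)\le\binom n3 .
$$

*The same bounds hold if only the optimal value must be preserved, with or without ties.*

We now turn to the question raised in [16]. Following that paper, let $A^+=\{(u,v):c_{uv}\ge0\}$, and let $(RP^{[1]})$ keep the constraints of the triangles having at least two arcs in $A^+$. It is shown there that $(RP^{[1]})$ has the same optimal solutions as $(P)$ when the longest directed cycle of $(V,A^+)$ has length 4.

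Call a directed cycle $v_1,\dots,v_k$ of $(V,A^+)$ *backward* if $k\ge5$ and $(v_i,v_{i+2})\notin A^+$ for all $i$, with indices modulo $k$.

**Theorem 3.** *The problems $(RP^{[1]})$ and $(P)$ have the same optimal solutions under either of the following conditions:*

*(i) for some positive multipliers, every triangle with exactly one arc in $A^+$ has $\gamma<0$;*

*(ii) $(V,A^+)$ has no backward cycle.*

*Conversely, if there are no ties and (ii) fails, then there are weights with the same set $A^+$ for which $(RP^{[1]})$ has a larger optimal value than $(P)$.*

**Remark 1.** Condition (i) holds, for example, when all $|c_{uv}|$ lie in an interval $[a,2a)$ with $a>0$, whatever their signs. For instances without ties, (ii) is the weakest possible sufficient condition that depends only on $A^+$.

## 3 Proofs

The upper bounds rest on one repair step. For integer points, it reverses the arc opposite to a pivot $r$ in every triangle through $r$. This is the pivoting operation of Ailon, Charikar and Newman [1] (see also [17]). Ambühl and Mastrolilli [2] used such reversals, with an averaging argument, for scheduling weights. We need a version for arbitrary weights and fractional points.

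Let $x\in[0,1]^A$ satisfy the equality constraints of $(P)$. Define the *excess* of a triangle by

$$
e_x(u,v,r)=\max\{0,\;x_{uv}+x_{vr}+x_{ru}-2\}.
$$

For $r\in V$, let $x^r$ agree with $x$ on the arcs incident with $r$, and put

$$
x^r_{uv}=x_{uv}-e_x(u,v,r)+e_x(v,u,r)\qquad(u,v\ne r).
$$

**Lemma 1.** *The point $x^r$ lies in $[0,1]^A$, satisfies the equality constraints, and is integral if $x$ is. No triangle has a larger excess at $x^r$ than at $x$, and every triangle through $r$ has excess 0 at $x^r$. Furthermore,*

$$
\sum_{r\in V}\lambda_r\,(w\cdot x^r-w\cdot x)=-\sum_\tau e_x(\tau)\,\gamma(\tau). \tag{1}
$$

*Proof.* The equalities and integrality are immediate. At most one of $e_x(u,v,r)$ and $e_x(v,u,r)$ is positive. If the first is, then $x^r_{uv}=2-x_{vr}-x_{ru}$ lies in $[0,x_{uv}]$. Hence $x^r\in[0,1]^A$.

Put $\delta_x(u,v,r)=x_{uv}+x_{vr}+x_{ru}-\frac32$. Reversing a triangle changes the sign of $\delta_x$, and $e_x=\max\{0,\delta_x-\frac12\}$. Consequently $\delta_{x^r}(u,v,r)$ is the point of $[-\frac12,\frac12]$ nearest to $\delta_x(u,v,r)$. This settles the triangles through $r$.

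For a triangle $(u,v,z)$ avoiding $r$, the equality constraints give

$$
\delta_x(u,v,z)=\delta_x(u,v,r)+\delta_x(v,z,r)+\delta_x(z,u,r),
$$

and the same identity holds for $x^r$. If all three terms on the right are at least $-\frac12$, none of them increases when $x$ is replaced by $x^r$. Otherwise one of them becomes $-\frac12$ and the other two become at most $\frac12$, so $\delta_{x^r}(u,v,z)\le\frac12$. In neither case does the excess increase.

Finally, collecting the changes on each pair of opposite arcs gives

$$
w\cdot x^r-w\cdot x=-\sum_{(u,v)\in A,\ u,v\ne r}c_{uv}\,e_x(u,v,r).
$$

Multiply by $\lambda_r$ and sum over $r$. Each triangle appears once for each of its vertices, which yields (1). □

### Proof of Theorem 1

We treat the integer and the linear programs together. By Lemma 1, if $x$ is feasible for the reduced problem, then so is every $x^r$.

(a) Let $x$ be optimal for the reduced problem, and suppose that it violates a transitivity constraint. Every violated triangle lies outside $F$ and so has $\gamma<0$. The right-hand side of (1) is then positive, and some $x^r$ is better than $x$, a contradiction. Thus all optimal solutions of the reduced problem are feasible for the full problem, and the two optimal solution sets coincide.

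(b) Let $x$ be feasible for the reduced problem but not for the full one. Now the right-hand side of (1) is nonnegative. If $r$ lies on no violated triangle, then $x^r=x$. Hence some vertex $r$ of a violated triangle satisfies $w\cdot x^r\ge w\cdot x$. Such a vertex can be found in $O(n^3)$ operations.

Replace $x$ by $x^r$ and repeat. By Lemma 1, a vertex that has served as a pivot never again lies on a violated triangle. So after at most $n$ steps no constraint is violated. □

### Proof of Theorem 2

An *obstruction* in an instance is a tournament $T$ on a subset $Y\subseteq V$ whose weight exceeds that of every linear ordering of $Y$. A family $F$ *meets* $T$ if some member of $F$ is a triangle of $T$.

We first find an instance in which meeting all obstructions takes almost half of the triangles (Lemmas 2 and 3). We then embed many copies of it in a larger instance, where every missed obstruction raises the optimal value (Lemma 4).

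For $N\ge2$, let $\Sigma=\{\pm10^1,\dots,\pm10^N\}$. For $1\le i\le N-1$, let $D_i=\{10^{i+1},-10^i\}$. These are disjoint subsets of $\Sigma$.

**Lemma 2.** *Let $S\subseteq\Sigma^3$ contain at least five of the eight points of a box $D_{i_1}\times D_{i_2}\times D_{i_3}$. Then there is a tournament $T$ on a disjoint union $V_1\cup V_2\cup V_3$ with $1\le|V_a|\le2$, together with margins in $\Sigma$ on its arcs, such that:*

1. *$T$ is an obstruction for any weights with these margins;*
2. *every triangle of $T$ has the form $(v_1,v_2,v_3)$ with $v_a\in V_a$, and satisfies $(c_{v_1v_2},c_{v_2v_3},c_{v_3v_1})\in S$.*

*Proof.* Indices $a$ are taken modulo 3. Write $V_a=\{p_a,q_a\}$, where $p_a=q_a$ is allowed. The sizes will be chosen below. The tournament $T$ has the following arcs:

- the arc $(p_a,q_a)$, with margin $10^N$, if $p_a\ne q_a$;
- the *corner* $(q_a,p_{a+1})$, with margin $10^{i_a+1}$;
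- all other arcs from $V_a$ to $V_{a+1}$, with margin $-10^{i_a}$.

Its triangles are exactly the $(v_1,v_2,v_3)$ with $v_a\in V_a$.

Consider a linear ordering of the vertices of $T$, and let $R$ be the set of arcs of $T$ that it reverses. Then $R\ne\emptyset$, and the weight of $T$ exceeds that of the ordering by $c(R)=\sum_{(u,v)\in R}c_{uv}$. There are at most nine arcs of negative margin. So if $R$ contains some $(p_a,q_a)$, then $c(R)\ge10^N-9\cdot10^{N-1}>0$.

Suppose that $R$ contains no such arc. If $R$ contains an arc from $V_a$ to $V_{a+1}$, then $p_{a+1}$ precedes $q_a$ in the ordering, so $R$ contains the corner $(q_a,p_{a+1})$. The arcs of $R$ from $V_a$ to $V_{a+1}$ then have total margin at least $10^{i_a+1}-3\cdot10^{i_a}>0$. Again $c(R)>0$, and property 1 follows.

For property 2, identify the points of the box with their sign vectors. One of three cases occurs.

- *$S$ contains $(+,+,+)$.* Take all sizes equal to 1.
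- *$S$ contains two vectors with exactly one minus sign.* By cyclic symmetry, we may assume that they are $(-,+,+)$ and $(+,+,-)$. Take $|V_1|=2$ and $|V_2|=|V_3|=1$. The triangles through $p_1$ and $q_1$ have these two sign vectors.
- *Neither of the above holds.* Since $S$ has five points in the box, it contains all four vectors with at most one plus sign. Take all sizes equal to 2. The three corners are then vertex-disjoint, so each triangle contains at most one corner. □

The next lemma is a coloured relative of Erdős's theorem on complete 3-partite hypergraphs [7]. Passing to a limit object and applying Lebesgue's density theorem is a known technique; see Austin [4] and Elek and Szegedy [6].

We use the Aldous–Hoover theorem [9, Theorem 7.22] in the following form. Let $(c_{uv},d_{uvr})$ be an array of random variables with values in a finite set, indexed by pairs and triples of distinct positive integers. Suppose that its law is invariant under finite permutations of the integers. Then there are measurable functions $f,g$ such that the array has the same law as the one given by

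$$
c_{uv}=f(\xi_\emptyset,\xi_u,\xi_v,\xi_{uv}),\qquad
d_{uvr}=g(\xi_\emptyset,\xi_u,\xi_v,\xi_r,\xi_{uv},\xi_{vr},\xi_{ru},\xi_{uvr}). \tag{2}
$$

Here the variables $\xi_J$, indexed by unordered sets $J$ of at most three integers, are independent and uniform on $[0,1]$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $m\ge3$ and an instance on $m$ vertices with integer weights in which every family that meets all obstructions has at least $(1-\varepsilon)m^3/6$ members.*

*Proof.* Suppose not, and fix an integer $N>6/\varepsilon$.

*Step 1: a limit array.* On $\{1,\dots,m\}$, choose the margins $c_{uv}$ $(u<v)$ independently and uniformly from $\Sigma$. Put $c_{vu}=-c_{uv}$, and give each arc the weight $w_{uv}=\max\{c_{uv},0\}$. For each outcome, choose a family $F$ that meets all obstructions and has fewer than $(1-\varepsilon)m^3/6$ members. Let $d_{uvr}=1$ if the triangle $(u,v,r)$ is not in $F$, and $d_{uvr}=0$ otherwise. Finally, relabel the vertices by an independent uniformly random permutation.

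By a diagonal argument, all finite-dimensional distributions of $(c,d)$ converge along a subsequence of values of $m$. The limit is a permutation-invariant array on the positive integers, with the following properties.

- (A) The $c_{uv}$ $(u<v)$ are independent and uniform on $\Sigma$, and $c_{vu}=-c_{uv}$.
- (B) $\Pr(d_{123}=1)\ge(1+\varepsilon)/2$.
- (C) Almost surely, no obstruction on a finite set has $d=1$ on all its triangles.

Property (B) holds because the number of triangles is $2\binom m3\sim m^3/3$. Property (C) holds because it excludes countably many events, each depending on finitely many entries and having probability 0 before the limit. We represent the limit as in (2).

*Step 2: separating the margins from the vertex variables.* Write $\mu$ for Lebesgue measure. For $\sigma\in\Sigma$, put

$$
h(\xi_\emptyset,y,y')=\mu\{\eta:f(\xi_\emptyset,y,y',\eta)=\sigma\}-\frac1{|\Sigma|}.
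$$

By (A) and (2),

$$
0=\mathbb E\prod_{u\in\{1,2\},\,v\in\{3,4\}}\Big(\mathbf 1[c_{uv}=\sigma]-\frac1{|\Sigma|}\Big)
=\mathbb E\iint\Big(\int h(\xi_\emptyset,y_1,y)\,h(\xi_\emptyset,y_2,y)\,dy\Big)^2dy_1\,dy_2 .
$$

So, for almost every $\xi_\emptyset$, the integral operator $\mathcal H$ with kernel $h(\xi_\emptyset,\cdot,\cdot)$ satisfies $\mathcal H\mathcal H^*=0$. Hence this kernel vanishes almost everywhere.

We may therefore fix a value of $\xi_\emptyset$ for which these kernels vanish for all $\sigma$, and for which (B) and (C) hold conditionally. We work with this value and omit it from the notation.

For almost every $(y,y')$, each set $\{\eta:f(y,y',\eta)=\sigma\}$ now has measure $1/|\Sigma|$. Let $\varphi_\sigma(y,y',\cdot)$ be the quantile function of the uniform distribution on this set. It is jointly measurable in its three arguments. For a pair with a chosen orientation $(u,v)$, we may generate $\xi_{uv}$ as

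$$
\xi_{uv}=\varphi_{\sigma_{uv}}(\xi_u,\xi_v,\eta_{uv}), \tag{3}
$$

where $\sigma_{uv}\in\Sigma$ and $\eta_{uv}\in[0,1]$ are fresh independent uniform variables. This does not change the joint law of the variables $\xi_J$, and it gives $c_{uv}=\sigma_{uv}$ almost surely.

*Step 3: a large set of margin triples.* For $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in\Sigma^3$ and $y=(y_1,y_2,y_3,\eta_1,\eta_2,\eta_3)\in[0,1]^6$, let

$$
\rho_\sigma(y)=\int_0^1 g\big(y_1,y_2,y_3,\varphi_{\sigma_1}(y_1,y_2,\eta_1),\varphi_{\sigma_2}(y_2,y_3,\eta_2),\varphi_{\sigma_3}(y_3,y_1,\eta_3),\theta\big)\,d\theta .
$$

By (3) and (B), the mean of $\rho_\sigma(y)$ over $\sigma$ and $y$ is at least $(1+\varepsilon)/2$. Since $\rho_\sigma\le1$, there is a set $S\subseteq\Sigma^3$ with $|S|\ge\frac{1+\varepsilon}2|\Sigma|^3$ such that

$$
E=\{y:\rho_\sigma(y)>0\text{ for all }\sigma\in S\}
$$

has positive measure.

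The boxes $D_{i_1}\times D_{i_2}\times D_{i_3}$ are disjoint, and they miss a fraction $1-(1-1/N)^3\le3/N<\varepsilon/2$ of $\Sigma^3$. Hence one of them contains at least five points of $S$. Let $T$ be the tournament given by Lemma 2, and identify its vertices with positive integers.

*Step 4: embedding $T$.* By Lebesgue's density theorem, there is a cube $Q=Q_1\times\dots\times Q_6\subseteq[0,1]^6$ with $\mu(E\cap Q)>\frac78\mu(Q)$. Use (3) for every arc $(u,v)$ of $T$, and condition on the following event, which has positive probability:

- each $\sigma_{uv}$ equals the margin prescribed by Lemma 2;
- $\xi_v\in Q_a$ for all $v\in V_a$;
- $\eta_{uv}\in Q_{3+a}$ for all $u\in V_a$ and $v\in V_{a+1}$, where $a=1,2,3$ and $V_4=V_1$.

For each triangle $(v_1,v_2,v_3)$ of $T$, the point

$$
(\xi_{v_1},\xi_{v_2},\xi_{v_3},\eta_{v_1v_2},\eta_{v_2v_3},\eta_{v_3v_1})
$$

is then uniform on $Q$. There are at most eight triangles, so with positive probability all these points lie in $E$.

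Given all vertex and pair variables, the values of $d$ on these triangles are independent. When all the points lie in $E$, each value equals 1 with positive probability, by property 2 of Lemma 2. So with positive probability $T$ is an obstruction with $d=1$ on all its triangles. This contradicts (C). □

An obstruction on $Y$ improves a linear ordering of $V$ when $Y$ is consecutive in that ordering. The last lemma lets us make many sets consecutive in optimal orderings. A related encoding of Boolean variables by linear orderings appears in [11].

Given an instance on a vertex set $U$ and a subset $X\subseteq U$, let $\Phi(X)$ be the maximum weight of a linear ordering of $U$ in which $U\setminus X$ precedes $X$.

**Lemma 4.** *Suppose that the weights on $U$ are integers. Let $f_h(X)=b_h+\sum_{u\in X}a_{hu}$ $(h=0,\dots,k)$ be affine functions with integer coefficients, and let*

$$
G(X)=\Phi(X)+f_0(X)+\sum_{h=1}^k\max\{0,f_h(X)\}.
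$$

*The instance can be extended by $k+3$ vertices, with integer weights, so that every maximizer $X$ of $G$ is consecutive in some optimal linear ordering.*

*Proof.* Add vertices $o_1,o_2,o_3,z_1,\dots,z_k$. For $u\in U$ and $1\le h\le k$, put

$$
\begin{aligned}
&w_{o_1u}=-H, && w_{o_2u}=H+a_{0u}, && w_{o_3u}=-H,\\
&w_{o_1z_h}=H, && w_{o_2z_h}=-H, && w_{o_3z_h}=H-b_h,\\
&w_{z_hu}=a_{hu}, && w_{o_1o_2}=H', && w_{o_2o_3}=H'.
\end{aligned}
$$

All other new arcs have weight 0. We choose the integer $H$ large, and then the integer $H'$ larger still.

For large $H'$, every optimal ordering has $o_1,o_2,o_3$ in this order. These vertices define four gaps, numbered $0,1,2,3$ from the front. A vertex of $U$ in these gaps collects the multiples $0,-H,0,-H$ of $H$, respectively. A vertex $z_h$ collects $0,H,0,H$. For large $H$, every optimal ordering therefore has $U$ in gaps 0 and 2, and all $z_h$ in gaps 1 and 3.

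Consider the orderings of this form in which the vertices of gap 2 form a given set $X$. Apart from the constant $2H'+kH$, their weight has three parts, which can be optimized independently.

- The arcs inside $U$ contribute at most $\Phi(X)$, and this value is attained.
- The arcs from $o_2$ to $U$ contribute $f_0(X)-b_0$.
- The vertex $z_h$ contributes $f_h(X)-b_h$ in gap 1, and $-b_h$ in gap 3.

So the best such ordering has weight $G(X)$ plus a constant independent of $X$. For a maximizer $X$ this ordering is optimal, and $X$ fills gap 2. □

We now prove Theorem 2. We may assume $\varepsilon<1$. Apply Lemma 3 with $\varepsilon/2$, obtaining weights $w^0$ on $M=\{1,\dots,m\}$. For large $n$, let $s$ be the largest integer with

$$
ms+2^m+m\lceil\log_2s\rceil+3\le n .
$$

As $m$ is fixed, $ms=n-O(\log n)$.

*The instance.* Let $U=M\times\{0,\dots,s-1\}$, and call $(i,j)$ a *copy* of $i$. An arc from a copy of $i$ to a copy of $i'$ has weight $w^0_{ii'}$ if $i\ne i'$, and weight 0 otherwise. Call $X\subseteq U$ a *partial transversal* if it contains at most one copy of each $i$. We choose affine functions so that all partial transversals maximize $G$.

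Copies of the same vertex are interchangeable. So for a partial transversal $X$, the value $\Phi(X)$ depends only on the projection $J\subseteq M$ of $X$, and we denote it by $\Phi_J$. Choose an integer $K>\max_{X\subseteq U}|\Phi(X)|$. For $I\subseteq M$, let $U_I$ be the set of copies of members of $I$, and put

$$
f_I(X)=K-\Phi_I-2K\big(|I|-|X\cap U_I|+|X\setminus U_I|\big).
$$

For a partial transversal with projection $J$, the bracket equals $|I\triangle J|$. Hence $f_J(X)=K-\Phi_J>0$, while $f_I(X)<0$ for $I\neq J$. It follows that

$$
\Phi(X)+\sum_{I\subseteq M}\max\{0,f_I(X)\}=K \tag{4}
$$

for every partial transversal $X$.

Next, write each $j\in\{0,\dots,s-1\}$ with $\lceil\log_2s\rceil$ binary digits. For $i\in M$ and a digit position $b$, let $\nu^0_{ib}(X)$ and $\nu^1_{ib}(X)$ count the members $(i,j)$ of $X$ for which digit $b$ of $j$ is 0 and 1, respectively. For a positive integer $L$, put

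$$
f_{ib}=L(\nu^0_{ib}-\nu^1_{ib}),\qquad f_0=-L\sum_{i,b}\nu^0_{ib}.
$$

Then

$$
f_0+\sum_{i,b}\max\{0,f_{ib}\}=-L\sum_{i,b}\min\{\nu^0_{ib},\nu^1_{ib}\}. \tag{5}
$$

This is 0 on partial transversals. It is at most $-L$ on all other sets, because two distinct copies of a vertex differ in some digit.

Apply Lemma 4 with $f_0$ and the functions $f_I$ and $f_{ib}$, adding zero functions until the extended instance has exactly $n$ vertices. By (4) and (5), for large $L$ every partial transversal maximizes $G$. Thus every partial transversal is consecutive in some optimal ordering.

*Counting constraints.* Let $F$ preserve the optimal value of this instance, and let $T$ be an obstruction on a partial transversal $Y$. Take an optimal ordering in which $Y$ is consecutive, and replace its arcs inside $Y$ by $T$. The weight strictly increases. Every vertex outside $Y$ precedes all of $Y$ or follows all of $Y$, so the only triangles of the new tournament are those of $T$. The new tournament cannot be feasible for $(P_F)$, so $F$ meets $T$.

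Now form $X$ by choosing one copy of each $i\in M$, uniformly and independently. The instance induced on $X$ is a copy of $(M,w^0)$, and $F$ meets all its obstructions. By Lemma 3, at least $(1-\varepsilon/2)m^3/6$ members of $F$ lie inside $X$. Any given triangle lies inside $X$ with probability at most $s^{-3}$. Therefore

$$
|F|\ge\Big(1-\frac\varepsilon2\Big)\frac{(ms)^3}{6}\ge(1-\varepsilon)\binom n3
$$

for all sufficiently large $n$.

*Removing ties.* Replace $w$ by $w'=n^2w+\chi$, where $\chi$ is the incidence vector of any tournament. Every margin becomes $n^2c_{uv}\pm1\ne0$.

Suppose that $F$ does not preserve the optimal value for $w$. Since $w$ is integral, some tournament feasible for $(P_F)$ beats every linear ordering by at least 1. Under $w'$, it beats every linear ordering by at least $n^2-\binom n2>0$. Hence every family that preserves the optimal value for $w'$ also does so for $w$, and satisfies the bound above. □

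Corollary 1 follows from Theorem 2 and the discussion after Theorem 1.

### Proof of Theorem 3

A triangle with no arc in $A^+$ has $\gamma<0$ for all positive multipliers. So under (i), the claim follows from Theorem 1(a).

Assume (ii), and suppose that a tournament $T$ is optimal for $(RP^{[1]})$ but is not a linear ordering. Lemma 1 of [16] states that if such an optimal tournament contains a directed cycle, then so does $T\cap A^+$. Let $v_1,\dots,v_k$ be a shortest directed cycle in $T\cap A^+$.

Each triangle $(v_i,v_{i+1},v_{i+2})$ has at least two arcs in $A^+$, so its constraint is kept. Hence $(v_i,v_{i+2})\in T$ for all $i$. This excludes $k=3$. It also excludes $k=4$, since $T$ cannot contain both $(v_1,v_3)$ and $(v_3,v_1)$. By the minimality of $k$, no arc $(v_i,v_{i+2})$ belongs to $A^+$. The cycle is therefore backward, contrary to (ii).

For the converse, let $Z$ be a backward cycle $v_1,\dots,v_k$ in an instance without ties. Build a tournament $T$ from the arcs of $Z$ by taking, for every other pair of vertices of $Z$, the arc that is not in $A^+$. Place the remaining vertices in any linear order before all vertices of $Z$.

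Every triangle of $T$ lies on the vertices of $Z$, and its arcs in $A^+$ are arcs of $Z$. It cannot contain two arcs of $Z$, because $(v_i,v_{i+2})\in T$ for all $i$. So $T$ is feasible for $(RP^{[1]})$.

Give weight $n^2$ to the arcs of $Z$, weight 1 to the other arcs of $A^+$, and weight 0 to the rest. This leaves $A^+$ unchanged. The tournament $T$ has weight at least $kn^2$. A linear ordering misses an arc of $Z$, and so has weight at most $(k-1)n^2+\binom n2<kn^2$. □

## 4 Conclusion

One transitivity constraint for each triple of vertices always preserves the optimal value of the linear ordering problem and of its linear relaxation. Without ties, it also preserves their optimal solutions. For the integer program, no choice of constraints improves this count by a constant factor on all instances.

Theorem 2 is a worst-case statement about subfamilies of the transitivity constraints. It does not restrict other formulations, and its proof gives no rate for the $o(1)$ term in Corollary 1. Finding this rate remains open, as does finding the best constant for restricted weights, such as margins $\pm1$. We have not tested the reduced formulation computationally.
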